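# The Cardinality of Identifying Code Sets for Soccer Balls with Irregular Patches

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the Earth is divided into regions, and that an event in one region is also noticed in its neighbors. Latour, Sen, Basu, Zhou and Meel showed that locating an event among the 32 patches of a soccer ball takes exactly ten satellites. We study how far this improves when the patches may have between $\delta$ and $\Delta$ sides, with three patches at each corner. For $\delta\in\{3,4,5\}$ and $\Delta\ge6$, except for $(\delta,\Delta)=(5,10)$ and $(5,11)$, we prove that the largest number of regions that $k$ satellites can monitor is

$$\min\Big\{\frac{\Delta+6}{3},\,c_\delta\Big\}\,k-O(1),\qquad c_3=7,\quad c_4=\frac{20}{3},\quad c_5=\frac{11}{2}.$$

For the two exceptional pairs, we prove that the coefficient of $k$ is strictly smaller, but we do not determine it. For 32 regions with at least three, four or five sides, and no upper limit on the number of sides, the best partitions need exactly six, seven and eight satellites, respectively.

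## 1 Introduction

A satellite assigned to a region of the Earth detects the events in that region. It also detects their effects when they happen in an adjacent region. If every region alerts a different nonempty set of satellites, then the alerts reveal where an event took place. Such a deployment is an *Identifying Code Set* (ICS).

Latour *et al.* [LSB+24] model the Earth as a soccer ball. They prove by hand that its 32 regions need nine or ten satellites, and by machine that the answer is ten. They propose, as future work, to drop the requirement that the regions be pentagons and hexagons.

In this work, we determine how much can be gained by doing so. We let each region have between $\delta$ and $\Delta$ sides, and optimize over both the partition and the deployment. Table 1 gives the resulting number of regions per satellite.

**Table 1.** Optimal number of regions per satellite, as the number of satellites grows.

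| Fewest sides | Equal to $(\Delta+6)/3$ for | Final value |
|---|---|---|
| $\delta=3$ | $6\le\Delta\le15$ | $7$, for $\Delta\ge15$ |
| $\delta=4$ | $6\le\Delta\le14$ | $20/3$, for $\Delta\ge14$ |
| $\delta=5$ | $6\le\Delta\le9$ | $11/2$, for $\Delta\ge12$ |

At first, each additional side is worth one third of a region per satellite. The gain eventually stops, at a value that depends only on the smallest patches allowed. The two pairs missing from the table are true exceptions to this pattern. All our proofs can be checked by hand.

Section 2 reviews earlier bounds, and Section 3 states the problem and the main theorem. Section 4 constructs the deployments, and Section 5 proves the matching lower bounds on the number of satellites. Section 6 treats the two exceptional pairs, and Section 7 returns to 32 regions. Section 8 concludes.

## 2 Related Work

Karpovsky *et al.* [KCL98] introduced Identifying Codes. Their counting bound says that an ICS of size $k$ in a graph of maximum degree $\Delta$ serves at most $(\Delta+2)k/2$ nodes. They also gave an optimal code of density $1/4$ for the triangular grid, which is the starting point of our constructions. The *total string length* argument of [LSB+24] is a count of the same kind.

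For planar graphs, Rall and Slater [RS84] proved the bound $7k-10$, which holds even for locating-dominating sets. We borrow their idea of counting, through Euler's formula, the nodes that see two or more sensors.

The values $4$ (for $\Delta=6$) and $7$ (without degree restrictions) are therefore not new. To our knowledge, $\min\{(\Delta+2)/2,7\}$ was the best available bound on the number of regions per satellite. We improve it for $7\le\Delta\le14$, and for all $\Delta\ge7$ when $\delta\ge4$.

Foucaud and Perarnau [FP12] use degree parameters to bound the size of a minimum ICS from above. Sampaio [Sam26] determines optimal densities for several fixed Archimedean grids. Berthe *et al.* [BFLP26] give tight bounds on the number of distinct neighborhood traces in graphs of given treewidth or pathwidth. Joret and Rambaud [JR24] bound that number in planar graphs for larger detection radii, but do not seek the exact constants at radius one.

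## 3 Problem Formulation

All graphs are finite and simple. We write $N^+(v)$ for the closed neighborhood of a node $v$.

**Definition 1.** Let $C$ be a set of nodes, called *sensors*. The *signature* of $v$ is $I(v):=N^+(v)\cap C$. The set $C$ is an *ICS* if all signatures are nonempty and distinct. A *MICS* is an ICS of minimum cardinality.

Nonempty signatures are also required by the coloring formulation and the pseudo-Boolean encoding in [LSB+24]. We call a node outside $C$ a *single*, a *pair node* or a *triple* if its signature has size one, two or three, respectively.

As with the soccer ball, we represent each region by a node and join regions that share a side.

**Definition 2.** A *$(\delta,\Delta)$-ball* is a triangulation of the sphere in which all degrees lie between $\delta$ and $\Delta$. We write $N_{\delta,\Delta}(k)$ for the largest number of nodes in a $(\delta,\Delta)$-ball that has an ICS of size at most $k$.

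Throughout, $\delta\in\{3,4,5\}$ and $\Delta\in\{6,7,\dots\}\cup\{\infty\}$. We put

$$\mu(\delta,\Delta):=\min\{(\Delta+6)/3,\ c_\delta\},\qquad (c_3,c_4,c_5):=(7,\ 20/3,\ 11/2).$$

The pairs $(5,10)$ and $(5,11)$ are *exceptional*.

**Theorem 1.** *The following hold as $k\to\infty$.*

1. *If $(\delta,\Delta)$ is not exceptional, then $N_{\delta,\Delta}(k)=\mu(\delta,\Delta)\,k-O(1)$.*
2. *There is an $\eta>0$ such that both exceptional pairs satisfy $5k-O(1)\le N_{\delta,\Delta}(k)\le(\mu(\delta,\Delta)-\eta)\,k$.*

## 4 Upper Bound of MICS: Four Classes of Balls

Each construction starts from a triangulation $H$ with $k\ge4$ nodes, called the *frame*. The nodes of $H$ will be the sensors. Subdivide each edge $ab$ by a *midpoint* $m_{ab}$. Each face $abc$ becomes a hexagon, which we triangulate with one of three fillings.

- **Filling O.** Join the three midpoints to each other.
- **Filling T.** Add a *center*, adjacent to every node on the boundary of the face.
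- **Filling S.** Add a triangle $s_as_bs_c$. Join $s_a$ to $a,m_{ab},m_{ac}$, and treat $s_b,s_c$ symmetrically.

Suppose that $\tau$ faces receive T and the others receive O. The signatures are then the nodes, the edges and the T-faces of $H$, each occurring once. Hence $V(H)$ is an ICS, and the ball has

$$n=4k-6+\tau \tag{1}$$

nodes. Centers have degree six. A midpoint has degree six minus the number of T-faces beside it. A sensor has its degree in $H$ plus the number of T-faces around it.

To *flip $ab$* in a T-face with center $t$ is to replace the edge $m_{ab}t$ by the edge $ab$. The result is again a triangulation.

**Theorem 2.** *For each nonexceptional pair, and all $k$ in a suitable infinite arithmetic progression, some $(\delta,\Delta)$-ball with $\mu(\delta,\Delta)k-O(1)$ nodes has an ICS of size $k$.*

*Proof.* We give four classes of balls. The first three use a frame with layers $0,\dots,L$. Layer $y$ consists of the nodes $(x,y)$ with $x\in\mathbb Z_6$. For $0\le y<L$, the faces between consecutive layers are

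$$U(x,y)=\{(x,y),(x+1,y),(x,y+1)\},$$
$$D(x,y)=\{(x+1,y),(x,y+1),(x+1,y+1)\}.$$

One further node is joined to all of layer $0$, and another to all of layer $L$. This frame has $k=6L+8$ nodes, each of degree five or six.

**Class I ($6\le\Delta\le12$).** Divide the $U$-faces into three groups according to $x-y \bmod 3$, and do the same for the $D$-faces. Each group consists of $2L$ node-disjoint faces. Give filling T to $\Delta-6$ groups, taking the $U$-groups first, and filling O to all other faces.

All degrees lie between four and $\Delta$. By (1),

$$n=4k-6+2L(\Delta-6)=\frac{\Delta+6}{3}k-O(1).$$

If $\Delta\le9$, no two T-faces share an edge, so all degrees are at least five.

**Class II ($\delta=4$, $\Delta\in\{13,14\}$).** Give every face filling T, so that $n=6k-10$. For $x\in\{0,3\}$ and even $y$ with $2\le y\le L-2$, consider the cycle

$$(v_1,\dots,v_6)=\big((x-1,y+1),\,(x,y),\,(x+1,y),\,(x+2,y),\,(x+1,y+1),\,(x,y+1)\big).$$

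It bounds a *strip* of four faces: $v_6v_1v_2$, $v_2v_3v_6$, $v_3v_5v_6$ and $v_3v_4v_5$. These $k/6-O(1)$ strips are node-disjoint. A face outside the strips contains at most one edge of their boundaries. Modify each strip as follows.

1. Flip each of its six boundary edges in the face outside the strip.
2. In the face $v_6v_1v_2$, delete the edges from the center to $v_2$ and $v_6$, and join $m_{v_2v_6}$ to the other two midpoints. Do the same in $v_3v_4v_5$, with $v_4$ in the role of $v_1$.
3. For $ab\in\{v_2v_3,v_5v_6\}$, let $t$ be the center of the strip face containing $ab$. Delete $m_{ab}t$, add a path $a,s,s',b$ through two new nodes, and join both $s$ and $s'$ to $m_{ab}$ and $t$.

The two centers in step 2 and the four new nodes now have the signatures $\{v_1\},\dots,\{v_6\}$. The sensor $v_i$ has signature $\{v_{i-1},v_i,v_{i+1}\}$. This set is a face of $H$ only for $i=1,4$, and the centers of those two faces have become singles. Thus all signatures remain distinct.

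Each $v_i$ has degree 14, the other sensors have degree 10 or 12, and all remaining degrees lie between four and seven. Each strip adds four nodes, so $n=20k/3-O(1)$.

For $\Delta=13$, use filling O instead of T in $U(x+1,y)$ and $D(x+2,y)$, for $x\in\{0,3\}$ and all odd $y<L$. These faces share no edge with a strip, and every strip sensor lies on exactly one of them. The maximum degree drops to 13 and the minimum degree remains four. We lose $k/3+O(1)$ nodes, so $n=19k/3-O(1)$.

**Class III ($\delta=3$, $\Delta=15$).** Again give every face filling T. For each face $U(x,y)$, write $a=(x,y)$, $b=(x+1,y)$ and $c=(x,y+1)$, and let $t$ be its center. Flip $ab$ in this face, and insert a node of degree three into the triangle $a\,m_{ac}\,t$.

The new node has signature $\{a\}$. The signature of $a$ becomes three consecutive nodes of its layer, which do not form a face. All signatures are therefore distinct. The degrees are at most $12+2+1=15$, and $n=6k-10+6L=7k-18$.

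**Class IV ($\delta=5$, $\Delta=12$).** This class needs a different frame. Take the faces $U(x,y)$ and $D(x,y)$ with $x\in\mathbb Z_3$, and close each end by a single triangular face. This triangulation has $\nu=3L+3$ nodes, each of degree four or six. Its faces can be colored black and white so that faces sharing an edge have different colors.

Truncate every node to obtain a cubic plane graph. Its faces have three types. Type 1 consists of the squares and hexagons created by truncation. Types 2 and 3 consist of the black and the white hexagons. Every node lies on one face of each type. An *$ij$-edge* is an edge between faces of types $i$ and $j$. All faces are even, so the graph is bipartite, and we call its two sides the $A$-nodes and the $Z$-nodes.

We triangulate these faces to obtain the frame $H$.

- In a face of type 1, add a *hub* adjacent to the whole boundary.
- In a face of type 2, join the three $A$-nodes to each other.
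- Label a face of type 3 as $A_1Z_1A_2Z_2A_3Z_3$, so that the edges $A_iZ_i$ are 13-edges. Add a triangle $B_1B_2B_3$, and join $B_i$ to $Z_{i-1},A_i,Z_i$, with indices modulo three.

*Mark* the 12-edges and the edges $Z_iB_i$. The marked edges form disjoint paths, each consisting of an $A$-node, a $Z$-node and a $B$-node in that order. No face of $H$ contains two marked edges.

Subdivide only the unmarked edges. Give filling T to every face that has a marked edge, so that its center has degree five. Give filling S to the faces $Z_{i-1}A_iB_i$, which cover every node of $H$ except the hubs exactly once. Give filling O to the rest.

Every unmarked edge has a T-face on exactly one side:

- Around a hub, T-faces and O-faces alternate.
- A 23-edge or an edge between $A$-nodes has its T-face at a $Z$-corner of a type 2 hexagon.
- The edges $A_iZ_i$ and $A_iB_i$ have the T-face $A_iZ_iB_i$.
- The edges $Z_iB_{i+1}$ and $B_iB_{i+1}$ have the T-face $B_iZ_iB_{i+1}$.

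Hence all midpoints have degree five, as do all centers and all nodes added by S. Table 2 gives the degrees of the sensors.

**Table 2.** Degrees of the sensors in Class IV.

| Sensor | Degree in $H$ | T-faces | S-faces | Degree in the ball |
|---|---|---|---|---|
| hub | 4 or 6 | 2 or 3 | 0 | 6 or 9 |
| $A$ | 7 | 4 | 1 | 12 |
| $Z$ | 6 | 4 | 1 | 11 |
| $B$ | 5 | 3 | 1 | 9 |

The hubs and the nodes added by S have distinct signatures of size one. The signatures of the midpoints are the unmarked edges, and those of the $A$-nodes and $B$-nodes are the marked edges. The signatures of the centers are the T-faces. Finally, the signature of $Z_i$ is its marked path. This is not a face of $H$, because the only $A$-node adjacent to $B_i$ in $H$ is $A_i$, and $A_iZ_i$ is unmarked. Thus $V(H)$ is an ICS.

There are $\nu$ hubs and $3(\nu-2)$ nodes of each of the kinds $A,Z,B$, so $k=10\nu-18$. There are $24(\nu-2)$ midpoints, $12(\nu-2)$ centers and $9(\nu-2)$ nodes added by S. Therefore

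$$n=55\nu-108=\frac{11}{2}k-9.$$

A ball remains admissible when $\delta$ decreases or $\Delta$ increases. The four classes therefore cover all nonexceptional pairs. ∎

## 5 Combinatorial Lower Bound of MICS

In this section, $G$ is any plane graph, not necessarily a triangulation. It has $n$ nodes and an ICS $C$ of size $k\ge3$.

The *pair graph* $P$ has node set $C$, and has an edge $ab$ whenever $\{a,b\}$ is a signature. If this signature belongs to $a$ or $b$, draw the edge along the edge $ab$ of $G$. Otherwise, draw it through the corresponding pair node. This makes $P$ a simple plane graph.

Let $n_j$ be the number of signatures of size $j$. The quantities

$$\alpha:=k-n_1,\qquad \beta:=3k-6-n_2,\qquad \varepsilon:=\sum_v\max\{|I(v)|-3,\,0\}$$

are all nonnegative. We call $W:=2\alpha+\beta+\varepsilon$ the *waste*.

**Lemma 1.** *If $G$ has maximum degree at most $\Delta$, then*

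$$3n+6+W\le(\Delta+6)k. \tag{2}$$

*If $G$ has minimum degree at least five, then*

$$2n+18+W\le11k. \tag{3}$$

*Proof.* The total size of all signatures is $\sum_{c\in C}(\deg c+1)$. It also equals $3n-2n_1-n_2+\varepsilon$. Hence

$$\sum_{c\in C}\deg c=3n-6k+6+W. \tag{4}$$

In the first case, the left side is at most $\Delta k$. In the second case, it is at most $6n-12-5(n-k)$. ∎

Every ball of Class IV attains (3) with $W=0$. For minimum degree four, counting degrees is too weak, and we examine where the singles can lie.

**Lemma 2.** *We have $n\le7k-10$. If $G$ has minimum degree at least four, then*

$$n\le\frac{20}{3}k-10.$$

The first statement is the bound of [RS84], which we recover on the way to the second.

*Proof.* Let $X$ be the set of nodes outside $C$ whose signatures have size at least two. Let $R$ be the plane bipartite graph on $C\cup X$ that consists of all edges between $C$ and $X$. A node $x\in X$ has degree $|I(x)|$ in $R$.

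For a face $f$ of $R$, let $b(f)$ be its number of boundary components, counting isolated nodes. Let $\ell(f)$ be its number of corners at nodes of $X$. Give each corner at $x\in X$ the weight $5-6/|I(x)|$. This is two at a pair node and at least three otherwise. Let $w(f)$ be $5(b(f)-2)$ plus the weights of the corners of $f$.

Euler's formula reads $k+|X|-|E(R)|+\sum_f(2-b(f))=2$. It gives

$$\sum_f w(f)=5k-10-|X|. \tag{5}$$

Call a face *plain* if its boundary is a single 4-cycle with exactly one pair node. A plain face has $w(f)\ge0$. We claim that every other face has weight at least one third of the number of sensors on its boundary.

1. Suppose $b=1$ and $\ell\ge3$. There are at most $\ell$ sensors, and $w\ge2\ell-5\ge\ell/3$.
2. Suppose $b=1$ and $\ell\le2$. The boundary is a 4-cycle, since otherwise all of $R$ would be a path with at most two edges, contrary to $k\ge3$. Its two nodes in $X$ are not both pair nodes, as their signatures differ. Since the face is not plain, neither is a pair node. Thus $w\ge1>2/3$.
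3. Suppose $b\ge2$. There are at most $\ell+b$ sensors. Also $\ell+b\ge3$, since otherwise $R$ would consist of two isolated nodes. Thus $w\ge2(\ell+b-2)\ge(\ell+b)/3$.

Let $k'$ be the number of sensors that lie on a face that is not plain. By (5),

$$|X|\le5k-10-k'/3. \tag{6}$$

There are at most $k$ singles, so $n\le7k-10$.

Now assume that the minimum degree is at least four. Let $a$ be a sensor all of whose faces are plain. We claim that $I(a)=\{a\}$.

Suppose that $a$ is adjacent to a sensor $c$. The edge $ac$ lies in a plain face $f$ with boundary $a,m,c,t$, where $I(m)=\{a,c\}$. The face $f'$ on the other side of the path $a,m,c$ is also plain. Write its boundary as $a,m,c,t'$.

The triangle $act'$ bounds a disc made up of $f'$ and the part of $f$ between that path and the edge $ac$. The interior of this disc contains $m$ and no sensor. It contains at least three nodes of $G$: a lone node would have degree at most three, and exactly two nodes of degree at least four would form a $K_5$ with $a,c,t'$.

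The signatures of these interior nodes are distinct nonempty subsets of $\{a,c\}$. One of them is therefore $\{a\}$. So the unique node with signature $\{a\}$ lies inside a face of $R$ whose sensors are exactly $a$ and $c$. This determines $c$, so $a$ has no other sensor neighbor. But then $I(a)=\{a,c\}=I(m)$, a contradiction.

By the claim, there are at most $k'$ singles. Using (6),

$$n\le k+k'+5k-10-\frac{k'}3\le\frac{20}{3}k-10.\qquad∎$$

Lemmas 1 and 2 give $N_{\delta,\Delta}(k)\le\mu(\delta,\Delta)k$. Since $N_{\delta,\Delta}$ is nondecreasing, Theorem 2 completes the proof of the first part of Theorem 1.

## 6 The Two Exceptional Pairs

We now show that, when $\delta=5$ and $\Delta\in\{10,11\}$, a deployment with little waste cannot come close to the bounds of Lemma 1.

**Lemma 3.** *There is an absolute constant $K$ with the following property. Every ICS of a $(5,10)$-ball satisfies $n\le5k+KW$, and every ICS of a $(5,11)$-ball satisfies $n\le49k/9+KW$.*

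*Proof.* Complete the pair graph $P$ to a simple triangulation by adding $\beta$ edges. Call a sensor $c$ *flawed* if it is an end of an added edge, if $\{c\}$ is not a signature, or if $c$ belongs to a signature of size at least four. At most $2\beta+\alpha+4\varepsilon\le4W$ sensors are flawed.

Call a sensor *regular* if neither it nor any of its neighbors in $P$ is flawed. Degrees in $P$ are at most 11, so all but $O(W)$ sensors are regular. Every face of $P$ at a regular sensor is a triangle.

*The inside of a triangular face.* Let $F$ be such a face. In $G$, its boundary consists of three sensors and at most three pair nodes. All three signatures of size two occur on this boundary. The interior therefore contains only singles, at most three of them, and at most one triple.

Suppose that $F$ contains a triple. Its edges to the sensors cut $F$ into three parts. A single in one part could be adjacent only to one sensor, the triple, one pair node and one other single. As all degrees are at least five, $F$ contains no singles.

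Suppose instead that $F$ contains singles. A lone single would have degree at most four. If there were exactly two, both would be adjacent to three pair nodes, giving a plane $K_{3,3}$ with a point outside $F$. So there are three. The face then has at most 12 inner edges, while the degrees of the singles sum to at least 15. Hence the singles form a triangle and meet every inner edge. No pair node is adjacent to all three singles, since one of them would then be cut off from its sensor.

It follows that a pair node $m$ on the boundary of $F$ meets at most two inner edges of $F$. It meets at most one if $F$ contains a triple. It meets none if an edge inside $F$ joins the two sensors of $I(m)$.

*The degree of a regular sensor.* A pair node needs at least three inner edges in its two faces together. So the following hold at every regular sensor $c$.

- If $c$ is adjacent to a sensor $a$, then $\{a,c\}$ is the signature of $a$ or of $c$.
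- If two faces containing triples share an edge of $P$ at $c$, that edge has no pair node.

Let $d\le2$ be the number of sensor neighbors of $c$. Let $\tau$ and $s$ be its numbers of adjacent triples and singles. Then $s=0$ if $d=0$, and $s=1$ otherwise. Each of the $\tau$ faces containing a triple has two edges at $c$, and at most $d$ of these edges are shared. Therefore

$$\deg_G c=\deg_P c+\tau+s\ge3\tau-d+s. \tag{7}$$

Since $\deg_Gc\le11$, we obtain $\tau\le3$ if $d\le1$, and $\tau\le4$ if $d=2$.

If $d=2$, each sensor neighbor $a$ of $c$ has signature $\{a,c\}$. The component of $c$ in $G[C]$ is thus a path on three nodes. Each edge of this path lies in two faces of $G$, whose third nodes are triples. These four triples are distinct, because a triple adjacent to the whole path would have signature $I(c)$. Hence $\tau=4$, and (7) gives $\deg_Gc\ge11$.

*Summation.* No component of $G[C]$ is a single edge, since its ends would have equal signatures. So, apart from $O(W)$ sensors, $G[C]$ consists of regular isolated nodes and paths on three regular nodes. An isolated node has $\tau+s\le3$. On a path, the average of $\tau+s$ is at most $(4+5+4)/3=13/3$, and such paths cannot occur when $\Delta=10$.

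Put $\lambda=3$ for $\Delta=10$ and $\lambda=13/3$ for $\Delta=11$. The degrees in $P$ sum to less than $6k$, so (4) and (7) give

$$3n-6k\le\sum_{c\in C}\deg_Gc\le(6+\lambda)k+O(W).$$

Both statements follow. ∎

For $(5,10)$, inequality (2) gives $W\le16k-3n$. For $(5,11)$, inequality (3) gives $W\le11k-2n$. Substituting into Lemma 3 yields, respectively,

$$\frac nk\le\frac{5+16K}{1+3K}<\frac{16}{3}
\qquad\text{and}\qquad
\frac nk\le\frac{49/9+11K}{1+2K}<\frac{11}{2}.$$

Class I with $\Delta=9$ supplies balls with $5k-O(1)$ nodes for both pairs. This proves the second part of Theorem 1.

## 7 Balls with 32 Regions

**Theorem 3.** *The smallest cardinality of an ICS over all $(\delta,\infty)$-balls with 32 nodes is six for $\delta=3$, seven for $\delta=4$, and eight for $\delta=5$.*

*Proof.* By Lemma 2, five sensors serve at most 25 nodes, and six serve at most 30 when $\delta=4$. By (3), seven serve at most 29 when $\delta=5$. The following balls attain the stated values.

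*Eight sensors.* Take the hexagonal bipyramid as the frame, and color its faces alternately black and white. Give filling T to the six black faces and O to the others. By (1), there are 32 nodes. The regions are 18 pentagons, 12 hexagons and two nonagons.

*Seven sensors.* Take the pentagonal bipyramid and give all ten faces filling T. There are 32 nodes, and the minimum degree is four.

*Six sensors.* Take the octahedron and give all faces filling T, which yields 26 nodes. Color the faces alternately, and flip every edge in its black face. For each sensor $a$, insert a node of degree three into a triangle formed by $a$, a midpoint and the center of a white face. The new nodes have the six signatures of size one. The sensors have six distinct signatures of size five, and all other signatures are unchanged. ∎

## 8 Conclusion

We have determined, up to an additive constant, how many regions $k$ satellites can monitor on a sphere whose patches have between $\delta$ and $\Delta$ sides and meet in threes. The result covers all $3\le\delta\le5$ and $\Delta\ge6$ except two pairs. With 32 regions, the ten satellites of the soccer ball can be reduced to eight without using any patch with fewer than five sides, and to six if all patches are allowed. Neither number can be lowered.

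For $(5,10)$ and $(5,11)$, we have shown that the general formula fails. The exact coefficients for these two pairs remain open.

## References

[BFLP26] G. Berthe, F. Foucaud, T. Lehtilä and A. Parreau. Neighbourhood complexity and identification problems for graphs of bounded treewidth and pathwidth. arXiv:2607.16889, 2026.

[FP12] F. Foucaud and G. Perarnau. Bounds for identifying codes in terms of degree parameters. *Electronic Journal of Combinatorics* 19(1), 2012. arXiv:1103.3756.

[JR24] G. Joret and C. Rambaud. Neighborhood complexity of planar graphs. *Combinatorica*, 2024. arXiv:2302.12633.

[KCL98] M. G. Karpovsky, K. Chakrabarty and L. B. Levitin. On a new class of codes for identifying vertices in graphs. *IEEE Transactions on Information Theory* 44(2):599–611, 1998.

[LSB+24] A. L. D. Latour, A. Sen, K. Basu, C. Zhou and K. S. Meel. The cardinality of identifying code sets for soccer ball graph with application to remote sensing. arXiv:2407.14120, 2024.

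[RS84] D. F. Rall and P. J. Slater. On location-domination numbers for certain classes of graphs. *Congressus Numerantium* 45:97–106, 1984.

[Sam26] R. Sampaio. Identifying codes of Archimedean grids. arXiv:2610.32192, 2026.
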